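\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathrm{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\Delta^{\mathrm{max}}}
\newcommand{\ind}[1]{\mathds{1}_{\{#1\}}}
\allowdisplaybreaks

\begin{document}
\sloppy

\title{A Short Proof of Asymptotic Age-Optimality for Relax-then-Truncate
with Virtual Sensors under Partial Battery Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge node serves requests for the status of $K$ energy harvesting
sensors. It can command $N=\Gamma K$ of them per slot, and it learns a
battery level only by issuing a command. Hatami, Leinonen, and Codreanu
state that randomly truncating an optimal relaxed policy minimizes the
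average on-demand age of information as $K\to\infty$. Their analysis treats
the proposed commands as those of an untruncated network. We build this
property into the policy, by running the relaxed policy on independent
virtual copies of the sensors, and give a short proof for that version. If
the copies share the real energy arrivals, the excess cost is below
$\D/\sqrt{N+1}$, where $\D$ is the age cap; this improves the original
bound. If the edge node simulates the copies from its own observations, the
optimality gap is $O(1/\sqrt K)$. Both bounds hold for arbitrary
sensor-dependent request and harvesting rates, with no mixing assumption.
Some such qualification is necessary: when the relaxed policy is applied to
the real state, the statement fails for the original mixing rule, and also
for a deterministic optimal relaxed policy with unfavorably broken ties.
\end{abstract}

\section{Introduction}
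Sensors in Internet of Things (IoT) networks often run on harvested energy
and share a narrow channel. A gateway must then ration both energy and
transmissions while keeping its data fresh, as measured by the \emph{age of
information} (AoI) \cite{kaul}. Exact optimization over many sensors is
impractical, so one seeks simple policies that become optimal in large
networks.

A common recipe, going back to Whittle \cite{whittle}, is to impose the
transmission budget only on average and then discard the surplus commands.
It was applied to AoI in \cite{tang,hatami-exact}. Hatami, Leinonen, and
Codreanu \cite{source} extended this \emph{relax-then-truncate} approach to
partial battery knowledge, and their main theorem asserts its asymptotic
optimality (see also \cite{hatami-journal}). For general restless bandits,
Hong, Xie, Chen, and Wang \cite{ftva} observed that random truncation can
fail. They obtained an $O(1/\sqrt K)$ gap by following virtual copies of the
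arms, under a synchronization assumption. Fixed priorities achieve the same
order under aperiodicity or mixing assumptions, by Lyapunov arguments
\cite{unichain,hetero}. These general results concern finite state spaces.

The proof in \cite{source} introduces a penalized version of the relaxed
policy and asserts, without argument, that it costs at least as much as the
truncated policy. The penalty accounts only for the slot in which a command
is discarded. However, a discarded command also changes later ages,
batteries, and beliefs. If the relaxed policy reads the real state, it
changes later proposals too, and the assertion can then be false
(Section~\ref{sec:examples}).

We give a short and complete proof for the version in which the proposals
are those of an untruncated network, as the calculation in \cite{source}
supposes. The idea is to look backward: a sensor can be staler than its
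untruncated copy only if it missed the copy's \emph{latest} update. For
copies that share the real energy arrivals, this yields in one paragraph a
better bound than that of \cite{source} (Theorem~\ref{thm:shared}). Since
the edge node cannot see the arrivals, we also prove the limit statement of
\cite[Theorem~1]{source} for copies that it can simulate
(Theorem~\ref{thm:main}). Neither proof uses the other, and neither needs a
penalized policy, a mixing time, or any structure of the optimal policy.
The theorems do not cover the version that reads the real state, for which
the unrestricted statement is false.

Two ideas come from \cite{ftva}: stationary virtual copies, and multiplying
the number of truncations by the damage that each one causes. In place of
waiting for a sensor and its copy to synchronize, we use the standard
monotone coupling of finite buffers. Lemma~\ref{lem:block} is a crude form
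of known contention resolution bounds; see \cite{crs} for a sharp one.

\section{System Model and Problem Formulation}
\subsection{Network Model}
We use the model of \cite{source}. In slot $t=1,2,\dots$, sensor
$k\in\{1,\dots,K\}$ has a request indicator $r_k(t)$ and an energy arrival
$e_k(t)$. These are mutually independent Bernoulli variables with means
$p_k$ and $\lambda_k$. After seeing the requests, the edge node chooses
commands $a_k(t)\in\{0,1\}$ subject to
\begin{equation}\label{eq:budget}
\textstyle\sum_k a_k(t)\le N=\Gamma K .
\end{equation}
The update indicator is $d_k(t)=a_k(t)\ind{b_k(t)\ge1}$. The battery level
$b_k(t)\in\{0,\dots,B\}$ and the age $\Delta_k(t)\in\{1,\dots,\D\}$ obey
\begin{align}
b_k(t+1)&=\min\{(b_k(t)-a_k(t))^+ +e_k(t),\,B\},\label{eq:battery}\\
\Delta_k(t+1)&=\min\{(1-d_k(t))\Delta_k(t)+1,\,\D\}.\label{eq:age}
\end{align}

\subsection{Partial Battery Knowledge}
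A command reveals $b_k(t)$, since an update reports the level and silence
means zero. We call this value the \emph{reply}. The \emph{belief}
$\beta_k(t)$ is the law of $b_k(t)$ given what the edge node knows. The next
belief is the law of the right side of \eqref{eq:battery}, with $b_k(t)$
equal to the reply if $a_k(t)=1$ and distributed as $\beta_k(t)$ otherwise.
The \emph{belief-state} of a sensor consists of its belief, request, age,
and last reported level.

The initial batteries are independent. Given the edge node's knowledge they
remain so, because decisions depend only on that knowledge and each reply
concerns a single battery.

\subsection{Problem Formulation}
The average on-demand AoI of a policy $\pi$ is
\[
\bar C_\pi=\limsup_{T\to\infty}\frac1{KT}\sum_{t=1}^T\sum_{k=1}^K
\E_\pi[r_k(t)\Delta_k(t+1)].
\]
A policy is \emph{admissible} if it satisfies \eqref{eq:budget} and uses
only the edge node's observations and private randomness. Let
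$\bar C_{\pi^\star}$ be the optimal cost among admissible policies.

\section{Relax-then-Truncate with Virtual Sensors}
\subsection{Relaxed Problem}
The relaxed problem requires \eqref{eq:budget} only in long-run expected
average. Its optimal policy $\pi_\R^\star$ therefore satisfies
$\bar C_{\pi_\R^\star}\le\bar C_{\pi^\star}$. As in \cite{source}, this
policy is the input to the truncation step, and it consists of stationary,
possibly randomized, rules $\pi_k$ on the per-sensor belief-states. We let
different sensors use independent coins. This changes no per-sensor law, so
it preserves feasibility and optimality.

Let $\nu_k$ be the stationary law that gives the long-run averages of sensor
$k$ under $\pi_k$.\footnote{A unichain condition is assumed in
\cite{source}, but we do not need it. The reachable belief-states form a
countable chain. Let $\nu_k$ mix the stationary laws of its positive
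recurrent classes, weighted by the probabilities of entering them. Every
command leads into a fixed finite set of states. Hence, on paths that enter
no such class, commands have frequency zero and the average cost is
$p_k\D$. Give any missing mass to a copy that has age $\D$ and always
idles.}
Attach to sensor $k$ a \emph{virtual copy}, whose variables carry hats. The
copy starts from $\nu_k$, follows $\pi_k$, and is never truncated. It
receives the real requests; this is consistent with $\nu_k$, under which the
request is independent of the other coordinates. In both constructions below
the copies are independent stationary chains. Thus the set of
\emph{proposals} $\X(t)=\{k:\hat a_k(t)=1\}$ and the virtual ages satisfy,
for every $t$,
\begin{gather}
\E|\X(t)|\le N,\label{eq:mean}\\
\textstyle\frac1K\sum_k\E[r_k(t)\hat\Delta_k(t+1)]
=\bar C_{\pi_\R^\star}\le\bar C_{\pi^\star}.\label{eq:lower}
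\end{gather}

\subsection{Truncation Procedure}
In each slot, put the sensors in a fresh uniformly random order and command
the first $N$ members of $\X(t)$, or all of them if there are fewer. This is
the uniform truncation of \cite{source}. It remains to say which reply
$\hat b_k(t)$ a proposing copy receives.

\subsubsection{Shared arrivals, policy $\pi^{\mathrm{sh}}$}
The copy has its own battery, drawn initially from $\hat\beta_k(1)$ and
driven through \eqref{eq:battery} by $\hat a_k(t)$ and the real arrivals
$e_k(t)$. The copies then form the untruncated network itself. They are
independent of each other and of the random orders. Running this policy
requires knowledge of the arrivals.

\subsubsection{Simulated replies, policy $\tilde\pi$}
Define the \emph{energy deficit}
\[
W_k(t)=\min_\gamma\ \E_{(\hat b,b)\sim\gamma}(\hat b-b)^+\in[0,B],
\]
where $\gamma$ ranges over the joint laws on $\{0,\dots,B\}^2$ with
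marginals $\hat\beta_k(t)$ and $\beta_k(t)$. Let $\gamma_k(t)$ be a
minimizer. If sensor $k$ is commanded, the edge node sees $b_k(t)$ and draws
$\hat b_k(t)$ from $\gamma_k(t)$ conditioned on $b=b_k(t)$. If the proposal
is truncated, it draws $\hat b_k(t)$ from $\hat\beta_k(t)$.

Let $\mathcal F_t$ denote everything the edge node has seen or drawn once
the commands of slot $t$ are chosen. Given $\mathcal F_t$, the real
batteries are independent with laws $\beta_k(t)$. The virtual replies are
therefore independent with laws $\hat\beta_k(t)$, whichever proposals were
truncated. So the copies are again independent stationary chains. The policy
$\tilde\pi$ is admissible, and its work per slot is linear in $K$.

\subsection{Asymptotic Optimality}
Call sensor $k$ \emph{blocked} in slot $t$ if at least $N$ members of
$\X(t)\setminus\{k\}$ precede it in the order. A proposal is truncated
exactly when its sensor is blocked.

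\begin{lemma}\label{lem:block}
In any slot, each sensor is blocked with probability at most
$1/\sqrt{N+1}$, and the expected number of truncated proposals is at most
$\sqrt N$.
\end{lemma}
\begin{proof}
The count $Y=|\X(t)\setminus\{k\}|$ is a sum of independent indicators, so
$\operatorname{Var}Y\le\E Y\le N$ by \eqref{eq:mean}. By Cauchy--Schwarz,
the blocking probability is
\[
\E\frac{(Y+1-N)^+}{Y+1}\le\frac{\E|Y+1-\E Y|}{N+1}
\le\frac{\sqrt{N+1}}{N+1}.
\]
Blocking is independent of $\hat a_k(t)$, so \eqref{eq:mean} gives the
second claim.
\end{proof}

Say that sensor $k$ \emph{misses} an update in slot $u$ if $\hat d_k(u)=1$
and $d_k(u)=0$.

\begin{lemma}\label{lem:path}
(a) Let \eqref{eq:battery} take levels $b,\hat b$ to $b',\hat b'$ under
actions $a\le\hat a$ and a common arrival $e$. Then
\[
(\hat b'-b')^+ + a\ind{b=0<\hat b}\le(\hat b-b)^+ .
\]
(b) If $t\ge\D$ and $\Delta_k(t+1)>\hat\Delta_k(t+1)$, then sensor $k$
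missed an update in slot $u=t+1-\hat\Delta_k(t+1)$.
\end{lemma}
\begin{proof}
(a) Since $a\le\hat a$, the withdrawals do not increase $(\hat b-b)^+$, and
they lower it by one if $a=1$ and $b=0<\hat b$. The map
$x\mapsto\min\{x+e,B\}$ is nondecreasing and $1$-Lipschitz, so it does not
increase it either.

(b) The virtual age is below the cap, so the copy updated in slot $u$. A
real update in that slot would give
$\Delta_k(t+1)\le t+1-u=\hat\Delta_k(t+1)$.
\end{proof}

\begin{theorem}\label{thm:shared}
For all rates $(p_k,\lambda_k)$, relax-then-truncate with virtual copies
that share the real arrivals satisfies
\[
\bar C_{\pi^{\mathrm{sh}}}-\bar C_{\pi^\star}\le\frac{\D-1}{\sqrt{N+1}} .
\]
\end{theorem}
\begin{proof}
Fix $k$ and $t\ge\D$, and let $u=t+1-\hat\Delta_k(t+1)$. The real cost in
slot $t$ exceeds the virtual cost by at most $\D-1$. By
Lemma~\ref{lem:path}(b), it exceeds it only if, in slot $u$, the sensor was
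blocked or was commanded with $b_k(u)=0<\hat b_k(u)$. By
Lemma~\ref{lem:path}(a), the latter happens at most $B$ times in the whole
run. It thus concerns at most $B\D$ values of $t$ and does not affect the
average. The slot $u$ depends only on copy $k$, whereas blocking depends
only on the other copies and the orders. Hence the former has probability at
most $1/\sqrt{N+1}$ by Lemma~\ref{lem:block}. Average over $k$ and $t$, and
apply \eqref{eq:lower}.
\end{proof}

This bound is less than $\sqrt\Gamma$ times the bound $\D/(\Gamma\sqrt K)$
stated in \cite{source}. We now turn to the admissible policy.

\begin{theorem}\label{thm:main}
For all rates $(p_k,\lambda_k)$, relax-then-truncate with simulated virtual
copies satisfies
\[
0\le\bar C_{\tilde\pi}-\bar C_{\pi^\star}
\le(B+1)\binom{\D}{2}\sqrt{\frac{\Gamma}{K}} .
\]
In particular, for fixed $B$ and $\D$ and every $\Gamma>0$,
$\lim_{K\to\infty}(\bar C_{\tilde\pi}-\bar C_{\pi^\star})=0$.
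\end{theorem}
\begin{proof}
The lower bound holds because $\tilde\pi$ is admissible. Let $m_k(t)$
indicate a miss. We claim that
\begin{multline}\label{eq:drift}
\E[W_k(t+1)+m_k(t)\mid\mathcal F_t]\\
\le W_k(t)+(B+1)\bigl(\hat a_k(t)-a_k(t)\bigr).
\end{multline}
For a truncated proposal this holds because the left side is at most $B+1$.
If sensor and copy both idle, feeding a common arrival to a pair with law
$\gamma_k(t)$ couples the two new beliefs, so $W_k(t+1)\le W_k(t)$ by
Lemma~\ref{lem:path}(a). If both are commanded, the same coupling started
from the two replies gives
$W_k(t+1)+m_k(t)\le(\hat b_k(t)-b_k(t))^+$, whose conditional mean is
$W_k(t)$.

Sum \eqref{eq:drift} over $k$ and $t\le T$. By Lemma~\ref{lem:block}, the
expected number of misses is at most $KB+(B+1)T\sqrt N$.
Lemma~\ref{lem:path}(b) charges every excess of real over virtual cost in a
slot $t\ge\D$ to a miss. A miss in slot $u$ is charged at most $\D-i$ in
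slot $u+i-1$, for $1\le i<\D$, and hence at most $\binom{\D}{2}$ in total.
Divide by $KT$, let $T\to\infty$, and apply \eqref{eq:lower}.
\end{proof}

\section{Counterexamples for Real-State Feedback}\label{sec:examples}
This section explains why the policy had to be qualified; the proofs above
do not depend on it. Let $\pi^{\mathrm{fb}}$ obtain $\X(t)$ by applying
$\pi_\R^\star$ to the real belief-state, and then truncate uniformly.

First, \cite[Sec.~III-A]{source} prices commands by a Lagrange multiplier
$\mu$ and mixes two policies at the level of the joint state, that is, with
one coin per slot for the whole network. Take $p_k=\lambda_k=1$, $B=1$,
$\D=2$, $\Gamma=1/2$, and full batteries. A sensor then costs $2-a_k(t)$, so
the Lagrangian policy commands all sensors for $\mu<1$ and none for $\mu>1$.
The mixture chooses between these with a fair coin. After truncation its
cost is $7/4$, whereas $\bar C_{\pi^\star}=3/2$ for every even $K$.

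Independent coins repair this example, but not the general statement.

\begin{proposition}\label{prop:feedback}
There are networks with two fixed sensor types (one with $p_k=0$), fixed
$B,\D,\Gamma$, and $K\to\infty$, and a deterministic optimal relaxed policy
with unichain aperiodic per-sensor chains, for which
$\bar C_{\pi^{\mathrm{fb}}}-\bar C_{\pi^\star}$ is bounded away from zero.
\end{proposition}
\begin{proof}
Let $L=2^{54}$, $K=Ln$, $N=4n$, $B=\D=2$, and $\lambda_k=1/2$, and start
with full batteries. There are $n$ \emph{requested} sensors, with $p_k=1$,
which are always proposed. The others have $p_k=0$ and are proposed when the
believed probability of an empty battery is at most $2^{-L}$. Call a command
to an unrequested sensor \emph{low} if its reply is at most one. Such a
sensor is proposed in all slots except the $L-1$ that follow a low command.

\emph{Without truncation}, a requested sensor wastes no energy, so it has
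the least possible cost, $3/2$. An unrequested sensor costs nothing. Its
cycle from one low command to the next lasts at least $L$ slots. The cycle
contains at most three commands on average, since each command after the
first is low with probability $1/2$. The total command rate is thus at most
$n+3K/L=N$. Hence the policy is optimal for the relaxed problem, with
$\mu=0$. Each per-sensor chain has a state with a self-loop that is
reachable from all states: the one after reply $1$ for a requested sensor,
and after reply $2$ otherwise. Commanding only the requested sensors is
admissible, so $\bar C_{\pi^\star}=3/(2L)$.

\emph{With truncation}, reveal the commands and their replies one at a time,
each drawn uniformly from the remaining proposals. A proposed sensor last
commanded $g$ slots ago yields a low command with conditional probability at
most $(g+1)2^{-g}$, the chance of at most one arrival in $g$ slots. This
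probability is also at most $1/2$: either the previous command was low and
$g\ge L$, or the probability equals $2^{-g}$. A first command is never low.

Split time into blocks of $L$ slots, each with at most $4K$ commands. Call a
block \emph{sparse} if it has at most $K/4$ low commands. Whatever the past,
a block is sparse with probability at least $\alpha=2^{-4K}$.

After a sparse block, $|\X(t)|\ge K/2$ holds as long as the current block
has at most $K/4$ low commands. Each command is then drawn from at least
$K/2-N\ge K/4$ proposals, of which at most $N$ share any value of $g$. It is
therefore low with conditional probability at most
\[
\frac{4N}{K}\sum_{g\ge1}(g+1)2^{-g}=\frac{48}{L}<2^{-48}.
\]
By a union bound over the positions of the first $K/4$ low commands, the
current block fails to be sparse with probability at most
$2^{4K}2^{-12K}=\alpha^2$.

The probability $x_j$ that block $j$ is not sparse thus satisfies
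$x_{j+1}\le(1-\alpha)x_j+\alpha^2$, so $\limsup_j x_j\le\alpha$. It follows
that $\limsup_t\Pr(|\X(t)|<K/2)\le2\alpha$. A requested sensor is then
commanded at a long-run rate of at most $2N/K+2\alpha<1/4$, and its cost is
at least $7/4$. The gap is at least $1/(4L)$ for every $n$.
\end{proof}

This example exploits ties, since at $\mu=0$ both actions are optimal for a
sensor that is never requested. We neither prove nor refute asymptotic
optimality of $\pi^{\mathrm{fb}}$ when the coins are independent and, in
addition, ties are resolved in favor of idling.

\section{Conclusion}
With proposals generated by independent stationary virtual copies,
relax-then-truncate is asymptotically optimal under partial battery
knowledge, for every normalized budget and all request and harvesting rates.
The proof rests on three facts: truncations are rare, an update missed for
lack of energy reduces the energy deficit, and a missed update matters for
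fewer than $\D$ slots. With proposals computed from the real state, the
conclusion requires further hypotheses.

\end{document}
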